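\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\inp}[2]{\langle #1|#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\joint}{\{\alpha_x\otimes\beta_y\}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{Bounded-Error Quantum State Identification:\\
A Short Proof of the Direct Product Theorem\\ with One Pure Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bounded-error state identification, a measurement receives one of two known quantum states and either names it or
abstains. It should answer as often as possible while keeping its error, conditioned on answering, at most $\eps<1/2$.
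Gavinsky, Kempe, Regev and de Wolf proved a direct product theorem for this task. If two instances have optimal answer
probabilities $a$ and $b$, and the first consists of pure states, then identifying both with conditional error $\eps/2$
is possible with probability only $O(ab)$. Their proof uses semidefinite programming duality. We prove the theorem, with
a better constant, by a direct reduction: put the normalized difference of the two pure states in the first register,
apply the joint measurement, and report its guess for the second register. The analysis uses the triangle inequality,
the parallelogram identity and Cauchy--Schwarz, once each.

A variant of the reduction gives the bound $24ab$ for arbitrary mixed states, provided the joint error is lowered to
$\eps^2$, where $0<\eps<1/2$. We show that no larger joint error would do.
\end{abstract}

\section{Introduction}

\subsection{State identification and its direct product theorem}

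Suppose a fair coin $X$ is tossed and we receive a single copy of the quantum state $\alpha_X$, where $\alpha_0$ and
$\alpha_1$ are known to us. If the two states are close, a forced guess at $X$ is nearly worthless. Permission to
abstain can help a great deal. For instance, the states
\begin{equation}\label{eq:example}
\ket{\alpha_0}=\sqrt{1-\delta^2}\ket0+\delta\ket1,\qquad
\ket{\alpha_1}=\sqrt{1-\delta^2}\ket0-\delta\ket1
\end{equation}
almost coincide for small $\delta$. Yet if we test whether the state is $\ket{\alpha_0}$, then with probability about
$2\delta^2$ the test fails, and we know for certain that $X=1$.

To quantify this, consider measurements that output either a guess or the symbol `?'. Say that such a measurement has
\emph{conditional error at most $\eps$} if
\[
\Pr[\text{wrong guess}]\le\eps\cdot\Pr[\text{guess}].
\]
Following Gavinsky, Kempe, Regev and de Wolf~\cite{gkrw}, let $D_\eps(\alpha_0,\alpha_1)$ be the largest value of
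$\Pr[\text{guess}]$ among these measurements. Now add a second register holding $\beta_Y$, for an independent fair coin
$Y$. We write $D_\eps(\joint)$ for the corresponding quantity when the task is to guess the pair $(X,Y)$ from
$\alpha_X\otimes\beta_Y$. Here a guess is wrong if either of its bits is wrong.

The main theorem of~\cite{gkrw} says that for $0\le\eps<1/2$, pure $\alpha_0,\alpha_1$ and arbitrary $\beta_0,\beta_1$,
\begin{equation}\label{eq:gkrw}
D_{\eps/2}(\joint)\le16\big(1-|\inp{\alpha_0}{\alpha_1}|^2\big)\cdot D_\eps(\beta_0,\beta_1),
\end{equation}
and consequently
\begin{equation}\label{eq:product}
D_{\eps/2}(\joint)\le O\big(D_\eps(\alpha_0,\alpha_1)\cdot D_\eps(\beta_0,\beta_1)\big).
\end{equation}
The proof there expresses the two identification problems as semidefinite programs and invokes strong duality. It then
assembles a dual solution for the joint problem from the positive parts of four operators, and verifies feasibility
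through determinant calculations with a carefully chosen multiplier. We know of no other proof for $\eps>0$. The
zero-error case had been treated earlier by Gavinsky, Kempe and de Wolf~\cite{gkw}. Montealegre, Rapaport and
Valenzuela~\cite{mrv} recently gave a zero-error product theorem for any number of registers; for bounded error they
invoke the result of~\cite{gkrw}.

In Section~\ref{sec:main} we prove Eq.~\eqref{eq:gkrw} from the definitions, with the smaller factor
$8(1-|\inp{\alpha_0}{\alpha_1}|)$. Given a measurement for both registers, we identify $\beta_Y$ as follows:
\begin{quote}
Prepare the first register in the state proportional to $\ket{\alpha_0}-\ket{\alpha_1}$, apply the given measurement,
and output the second bit of its guess, if there is one.
\end{quote}
With the phases suitably aligned, this at most doubles the conditional error and multiplies the probability of a guess
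by the required amount.

Solving one instance by simulating the other is a standard approach to direct product theorems. What makes it work here
is that the simulated register holds neither of its legal states. That choice was suggested by the dual solution
of~\cite{gkrw}, whose first tensor factors are the states orthogonal to $\ket{\alpha_0}$ and to $\ket{\alpha_1}$.

\subsection{Mixed states and communication complexity}

The direct product theorem was used in~\cite{gkrw} for two exponential separations in the simultaneous message passing
model. Both depend on it only through a corollary about trace distance, which we recover as Corollary~\ref{cor:trace}.

The authors of~\cite{gkrw} asked whether a product bound holds when both pairs of states are mixed. They noted that this
would raise their $\Omega(n^{1/3})$ lower bound for quantum protocols without shared randomness to the optimal
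$\Omega(\sqrt n)$. Our reduction extends to this case at a price in the error. In Section~\ref{sec:mixed} we show that
for mixed states and $0<\eps<1/2$, Eq.~\eqref{eq:product} is false as written, but true with $\eps^2$ in place of
$\eps/2$. This is enough for the $\Omega(\sqrt n)$ bound, for protocols with any fixed error below $1/8$. The proof in
Section~\ref{sec:main} uses nothing from Section~\ref{sec:mixed}.

\section{Preliminaries}

All spaces are finite-dimensional. A state is a positive semidefinite matrix of trace~1, and for a pure state we write
$\alpha=\ketbra\alpha\alpha$. A measurement is a family of positive semidefinite matrices $E_i$ summing to the identity;
on state $\rho$ it gives outcome $i$ with probability $\Tr[E_i\rho]$. Adjoining a register in a known state, measuring
jointly and relabeling the outcomes is again a measurement. See~\cite{nc} for background.

We write $M\preceq M'$ if $M'-M$ is positive semidefinite, and $\bar x=1-x$ for a bit $x$. The maximum defining $D_\eps$
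is attained, by compactness. Recall also that the square root of a positive semidefinite quadratic form satisfies the
triangle inequality.

\section{Direct product: One pure pair}\label{sec:main}

\subsection{Why the difference of the two states helps}

Suppose a measurement on $\alpha_X\otimes\beta_Y$ guesses with probability $p$ and is usually right when it does. Given
only $\beta_Y$, we could toss $X$ ourselves and prepare $\alpha_X$. This identifies $Y$ with probability $p$, and gains
nothing from the hardness of the first instance.

The example in Eq.~\eqref{eq:example} suggests how to do better. The two states differ only in the component
$\pm\delta\ket1$. A measurement that tells them apart reliably must owe a constant fraction of its amplitude for
guessing to that small component. If we feed it $\ket1$ itself, it should therefore guess with probability
$\Omega(p/\delta^2)$. The proof confirms this, and checks that the guesses for $Y$ remain accurate.

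\subsection{Proof of the theorem}

\begin{theorem}\label{thm:main}
Let $0\le\eps<1/2$, let $\alpha_0,\alpha_1$ be pure states, and let $\beta_0,\beta_1$ be arbitrary states. Then
$p=D_{\eps/2}(\joint)$ and $b=D_\eps(\beta_0,\beta_1)$ satisfy
\[
p\le8\big(1-|\inp{\alpha_0}{\alpha_1}|\big)\cdot b.
\]
\end{theorem}

\noindent
This implies Eq.~\eqref{eq:gkrw}, since $1-c\le1-c^2$ for $c=|\inp{\alpha_0}{\alpha_1}|$. The measurement with
$E_1=I-\alpha_0$ and $E_?=\alpha_0$ shows that $D_\eps(\alpha_0,\alpha_1)\ge(1-c^2)/2$, so Eq.~\eqref{eq:product}
follows as well.

\begin{proof}
Assume $p>0$ and fix a measurement attaining $p$, with operator $E_{xy}$ for the guess $(x,y)$. Split $p=A+B+C$, where
\begin{align*}
A&=\tfrac14\textstyle\sum_{x,y}\Tr[E_{xy}(\alpha_x\otimes\beta_y)]&&\text{(both bits right)},\\
B&=\tfrac14\textstyle\sum_{x,y}\Tr[E_{xy}(\alpha_{\bar x}\otimes\beta_y)]&&\text{(only the first bit wrong)},\\
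C&=\tfrac14\textstyle\sum_{x,y}\Tr[E_{xy}((\alpha_0+\alpha_1)\otimes\beta_{\bar y})]&&\text{(second bit wrong)}.
\end{align*}
The error condition says that $B+C\le\eps p/2$.

Choose phases so that $c=\inp{\alpha_0}{\alpha_1}\ge0$. Let $\ket d=\ket{\alpha_0}-\ket{\alpha_1}$ and
$\Delta=\ketbra dd$, so that $\Tr[\Delta]=2(1-c)$, and put
\[
R=\tfrac14\textstyle\sum_{x,y}\Tr[E_{xy}(\Delta\otimes\beta_y)],\qquad
W=\tfrac14\textstyle\sum_{x,y}\Tr[E_{xy}(\Delta\otimes\beta_{\bar y})].
\]
Then
\begin{equation}\label{eq:two}
\sqrt A\le\sqrt B+\sqrt R\qquad\text{and}\qquad W\le2C.
\end{equation}
The first bound is the triangle inequality for the positive semidefinite quadratic form
$(\ket{u_0},\ket{u_1})\mapsto\frac14\sum_{x,y}\Tr[E_{xy}(\ketbra{u_x}{u_x}\otimes\beta_y)]$, applied to
\[
(\ket{\alpha_0},\ket{\alpha_1})=(\ket{\alpha_1},\ket{\alpha_0})+(\ket d,-\ket d).
\]
The second holds because $\Delta+\ketbra ss=2(\alpha_0+\alpha_1)$ for $\ket s=\ket{\alpha_0}+\ket{\alpha_1}$.

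Since $A\ge3p/4$ and $B\le p/4$, Eq.~\eqref{eq:two} gives $R\ge(\sqrt3-1)^2p/4>p/8$. In particular $\Delta\ne0$. So,
given $\beta_Y$, we can prepare $\Delta/\Tr[\Delta]$ in the first register, apply the measurement, and output $y$ if it
guesses $(x,y)$ and `?' otherwise. We are right with probability $R/(1-c)$ and wrong with probability $W/(1-c)$.

Our conditional error $W/(R+W)$ is at most $\eps$. This is clear if $W=0$. Otherwise $C>0$, and Cauchy--Schwarz gives
$A\le(\sqrt B+\sqrt R)^2\le(B+C)(1+R/C)$, so that
\[
p=A+B+C\le(B+C)\Big(2+\frac RC\Big)\le\frac{\eps p}2\Big(2+\frac{2R}W\Big)=\eps p\cdot\frac{R+W}W,
\]
as claimed. By the definition of $b$ we conclude that $(1-c)\,b\ge R+W\ge p/8$.
\end{proof}

The purification argument of~\cite{gkrw} now gives the form needed for their two separations, with 8 in place of their
constant 32. Here $\norm\cdot_{tr}$ denotes half the sum of the singular values.

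\begin{corollary}\label{cor:trace}
For $0\le\eps<1/2$ and arbitrary states $\alpha_0,\alpha_1,\beta_0,\beta_1$,
\[
D_{\eps/2}(\joint)\le8\,\norm{\alpha_0-\alpha_1}_{tr}\cdot D_\eps(\beta_0,\beta_1).
\]
\end{corollary}

\begin{proof}
By Uhlmann's theorem and the Fuchs--van de Graaf inequality~\cite[Section~9.2]{nc}, the states $\alpha_0,\alpha_1$ have
purifications with $|\inp{\tilde\alpha_0}{\tilde\alpha_1}|\ge1-\norm{\alpha_0-\alpha_1}_{tr}$. Replacing $\alpha_x$ by
$\tilde\alpha_x$ cannot decrease the left-hand side, because a measurement may ignore the purifying register. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\section{For two mixed pairs the errors multiply}\label{sec:mixed}

In this section we use the following inequality, valid for $t>0$ and matrices $U,V$ of the same shape:
\begin{equation}\label{eq:young}
(U\pm V)(U\pm V)^\dagger\preceq(1+t)UU^\dagger+(1+1/t)VV^\dagger.
\end{equation}
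Indeed, the two sides differ by $GG^\dagger$, where $G=\sqrt t\,U\mp V/\sqrt t$.

\subsection{The product bound}

\begin{theorem}\label{thm:mixed}
Let $0<\gamma<1/2$ and $0\le\eps<1/2$, and let $\alpha_0,\alpha_1,\beta_0,\beta_1$ be arbitrary states. Then
$a=D_\gamma(\alpha_0,\alpha_1)$, $b=D_\eps(\beta_0,\beta_1)$ and $p=D_{\gamma\eps}(\joint)$ satisfy $p\le24\,ab$.
\end{theorem}

Put $K=(1-\gamma)/\gamma$. We need a substitute for the decomposition $\ket{\alpha_x}=\ket{\alpha_{\bar x}}\pm\ket d$.
It comes from two familiar devices: splitting off a positive part, as in the smoothing of max-relative
entropy~\cite{dr}, and a factorization in the manner of Douglas's lemma~\cite{douglas}.

\begin{claim}\label{claim:split}
For each $x\in\{0,1\}$ we can write $\sqrt{\alpha_x}=U_x+V_x$, where $U_xU_x^\dagger\preceq K\alpha_{\bar x}$ and
$\Tr[V_xV_x^\dagger]\le2a$.
\end{claim}

\begin{proof}
Let $P$ project onto the span of the eigenvectors of $\alpha_x-K\alpha_{\bar x}$ with positive eigenvalue, and let
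$T=P(\alpha_x-K\alpha_{\bar x})\succeq0$. Since $\Tr[P\alpha_x]\ge K\,\Tr[P\alpha_{\bar x}]$, guessing $x$ on outcome
$P$ and abstaining otherwise has conditional error at most $\gamma$. Hence $\Tr[T]\le\Tr[P\alpha_x]\le2a$.

Let $S=K\alpha_{\bar x}+T\succeq\alpha_x$. Taking inverses on the support of $S$, set
$U_x=K\alpha_{\bar x}S^{-1}\sqrt{\alpha_x}$ and $V_x=TS^{-1}\sqrt{\alpha_x}$. These sum to $\sqrt{\alpha_x}$. Whenever
$0\preceq M\preceq S$ we have
\[
MS^{-1}\alpha_xS^{-1}M\preceq MS^{-1}M\preceq M,
\]
where the last step is $Q^2\preceq Q$ for $Q=S^{-1/2}MS^{-1/2}\preceq I$. Apply this with $M=K\alpha_{\bar x}$ and with
$M=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Assume $p>0$ and define $E_{xy},A,B,C$ as in the proof of Theorem~\ref{thm:main}. Now $B+C\le\gamma\eps p$. Define $R$
and $W$ as before, but with $\Delta_x=V_xV_x^\dagger$ replacing $\Delta$ in the term indexed by $(x,y)$. Then
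\[
\sqrt A\le\sqrt{KB}+\sqrt R\qquad\text{and}\qquad W\le C/\gamma.
\]
The first bound follows from Claim~\ref{claim:split} and the triangle inequality for the form
$(M_0,M_1)\mapsto\frac14\sum_{x,y}\Tr[E_{xy}(M_xM_x^\dagger\otimes\beta_y)]$. For the second, apply
Eq.~\eqref{eq:young} with $t=K$ to $V_x=\sqrt{\alpha_x}-U_x$. This gives $\Delta_x\preceq(1+K)(\alpha_0+\alpha_1)$, and
$1+K=1/\gamma$.

By the first bound,
\[
\sqrt{R/p}\ge\sqrt{1-\gamma\eps}-\sqrt{\eps-\gamma\eps}
=\frac{1-\eps}{\sqrt{1-\gamma\eps}+\sqrt{\eps-\gamma\eps}}\ge1-\sqrt\eps,
\]
so $R\ge p/12$. Thus $Z=\Tr[\Delta_0+\Delta_1]$ satisfies $0<Z\le4a$. Given $\beta_Y$, choose $x$ with probability
$\Tr[\Delta_x]/Z$, prepare $\Delta_x/\Tr[\Delta_x]$ in the first register, and apply the measurement. Output $y$ if it
guesses $(x,y)$ with the chosen $x$, and `?' otherwise. We are right with probability $2R/Z$ and wrong with probability
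$2W/Z$. If $W>0$, Cauchy--Schwarz gives $A\le(B+C)(K+R/C)$, and hence
\[
p\le(B+C)\Big(1+K+\frac RC\Big)\le\gamma\eps p\Big(\frac1\gamma+\frac R{\gamma W}\Big)=\eps p\cdot\frac{R+W}W.
\]
So our conditional error is at most $\eps$, and $b\ge2R/Z\ge p/(24a)$.
\end{proof}

\subsection{A larger joint error is impossible}

Fix $0<\eps<1/2$ and any $\eta>\eps^2$, for instance $\eta=\eps/2$. We construct states with
\[
D_\eps(\alpha_0,\alpha_1)=D_\eps(\beta_0,\beta_1)=O(\delta^2)\qquad\text{but}\qquad D_\eta(\joint)=\Omega(\delta^2)
\]
as $\delta\to0$. They are a mixed-state variant of the second example in~\cite[Section~3.1]{gkrw}. Choose
$\theta\in(\eps,1/2)$ with $\theta^2<\eta$, and let $L=(1-\theta)/\theta$. With
$\ket\phi=\sqrt{1-\delta^2}\ket0+\delta\ket1$, set
\[
\alpha_0=\beta_0=(1-\theta)\ketbra\phi\phi+\theta\ketbra22,\qquad
\alpha_1=\beta_1=\theta\ketbra00+(1-\theta)\ketbra22.
\]

For one register, fix $t>0$ with $(1+t)L<(1-\eps)/\eps$. Let $\ket e=\ket\phi-\ket0$, so that $\inp ee\le2\delta^2$.
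Since $L>1$, Eq.~\eqref{eq:young} gives $\alpha_x\preceq(1+t)L\alpha_{\bar x}+(1+1/t)\ketbra ee$ for both values of $x$.
A measurement that is right with probability $r$ and wrong with probability $w$ therefore has
$r\le(1+t)Lw+O(\delta^2)$. Conditional error at most $\eps$ means $w\le r\eps/(1-\eps)$. By the choice of $t$, these two
bounds force $r+w=O(\delta^2)$.

For two registers, let $E_{00}$ project onto $\ket\psi=\delta\ket{00}-(1+1/L)(\ket{01}+\ket{10})$, and let
$E_?=I-E_{00}$. Up to $O(\delta^3)$, the inner products of $\ket\psi$ with $\ket{\phi\phi}$, $\ket{\phi0}$,
$\ket{0\phi}$, $\ket{00}$ are $-(1+2/L)\delta$, $-\delta/L$, $-\delta/L$, $\delta$. On inputs $xy=00,01,10,11$, the
probabilities of a guess are thus asymptotic to $\theta^2\delta^2/\inp\psi\psi$ times
\[
(L+2)^2,\qquad1/L,\qquad1/L,\qquad1.
\]
This measurement guesses with probability $\Omega(\delta^2)$, and its conditional error tends to
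$1/(L+1)^2=\theta^2<\eta$.

\subsection{A tight lower bound for quantum messages without shared randomness}

In the problem $P_1$ of~\cite{gkrw}, Alice holds $x,s\in\{0,1\}^n$, where $s$ has weight $n/2$, and Bob holds
$y\in\{0,1\}^n$. Each sends one message to a referee, who must produce a triple $(i,x_i,y_i)$ with $s_i=1$. For constant
positive error, $O(\log n)$ classical bits suffice with shared randomness and $O(\sqrt n)$ suffice without
it~\cite{gkrw}.

\begin{corollary}
For fixed $0<\eps<1/8$, a quantum protocol for $P_1$ with error at most $\eps$ and no shared randomness or entanglement
needs $\Omega(\sqrt n)$ qubits of communication.
\end{corollary}

\begin{proof}
We follow~\cite[Section~4.3]{gkrw}, substituting Theorem~\ref{thm:mixed} for the trace distance bound. Let
$\gamma=\sqrt{2\eps}<1/2$. We use Nayak's random access code bound~\cite{nayak} in the form
of~\cite[Lemma~1]{gkrw}: if a uniform $n$-bit string is encoded in $q$ qubits, and $\rho_{iv}$ is the average encoding
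given that bit $i$ equals $v$, then $\sum_iD_\gamma(\rho_{i0},\rho_{i1})\le q/(1-H(\gamma))$, where $H$ is the binary
entropy.

Let $x,y$ be uniform and independent, and let each message have $q$ qubits. Write $b_i$ for the $i$th term of this sum
for Bob's message. Fix $s$ to mark the $n/2$ indices with the smallest $b_i$, so that $b_i=O(q/n)$ whenever $s_i=1$.
Write $a_i$ for the $i$th term for Alice's message with this $s$, and $p_i$ for the probability that the referee outputs
index $i$.

Call $i$ good if $p_i>0$ and the protocol errs with probability at most $2\eps=\gamma^2$ conditioned on outputting $i$.
Good indices have $s_i=1$, and by Markov's inequality their total probability is at least $1/2$. Given $x_i$ and $y_i$,
the referee holds the tensor product of the two average encodings. So Theorem~\ref{thm:mixed} gives $p_i\le24a_ib_i$ for
good $i$, and
\[
\frac12\le\sum_{\text{good }i}p_i\le O(q/n)\sum_{i=1}^na_i\le O(q^2/n).\qedhere
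\]
\end{proof}

\section{Conclusion and future work}

The direct product theorem of~\cite{gkrw} follows from running the joint measurement on the difference of the two pure
states. The passage from $\eps/2$ to $\eps$ reflects the factor 2 in the parallelogram identity. For two mixed pairs,
each with error $0<\eps<1/2$, a similar reduction works at joint error $\eps^2$, and no product bound holds in general
at a larger joint error.

We have not determined the best constants in Theorems~\ref{thm:main} and~\ref{thm:mixed}. It would also be interesting
to find a version for $k$ registers strong enough to raise the bounded-error lower bound $\Omega(n^{(k-1)/(k+1)})$
of~\cite{mrv}, for the $k$-player analogue of $P_1$, to $\Omega(n^{1-1/k})$ at an error independent of $k$.

\begin{thebibliography}{9}

\bibitem{dr}
N.~Datta and R.~Renner.
Smooth entropies and the quantum information spectrum.
\emph{IEEE Transactions on Information Theory}, 55(6):2807--2815, 2009.

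\bibitem{douglas}
R.~G. Douglas.
On majorization, factorization, and range inclusion of operators on Hilbert space.
\emph{Proceedings of the AMS}, 17:413--415, 1966.

\bibitem{gkrw}
D.~Gavinsky, J.~Kempe, O.~Regev, and R.~de Wolf.
Bounded-error quantum state identification and exponential separations in communication complexity.
In \emph{Proceedings of 38th ACM STOC}, pages 594--603, 2006.
Journal version in \emph{SIAM Journal on Computing}, 39(1):1--24, 2009.
Our references to sections and lemmas follow arXiv:quant-ph/0511013.

\bibitem{gkw}
D.~Gavinsky, J.~Kempe, and R.~de Wolf.
Quantum communication cannot simulate a public coin.
arXiv:quant-ph/0411051, 2004.

\bibitem{mrv}
P.~Montealegre, I.~Rapaport, and J.~Valenzuela.
On the limits of quantum multiparty simultaneous communication.
arXiv:2609.10289, 2026.

\bibitem{nayak}
A.~Nayak.
Optimal lower bounds for quantum automata and random access codes.
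In \emph{Proceedings of 40th IEEE FOCS}, pages 369--376, 1999.

\bibitem{nc}
M.~A. Nielsen and I.~L. Chuang.
\emph{Quantum Computation and Quantum Information}.
Cambridge University Press, 2000.

\end{thebibliography}

\end{document}
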